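\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal Approximate Core Allocations for Edge Cover Games and Their Worst-Case Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Approximate Core Allocations for Edge Cover Games}
\institute{}
\maketitle

\begin{abstract}
We determine the best approximate core ratio that is guaranteed for edge cover games on a given graph, and study how sensitive to the edge weights a rule attaining it must be.
Lu, Xiao and Fang proved that the $\frac{\ell}{\ell+1}$-core is non-empty, where $\ell$ is the length of a shortest odd cycle.
We show that the exact ratio is $\frac{\kappa}{\kappa+1}$, where $\kappa\ge\ell$ is the length of a shortest odd cycle whose deletion leaves no isolated vertex, and that it is $1$ if no such cycle exists.
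For every integer $k$ with $3\le k\le\kappa$, we give a rule that selects an allocation in the $\frac{k}{k+1}$-core, runs in time polynomial in $k$ and the input size, and has $\ell_1$-Lipschitz constant $O(k^2)$, whatever the number of players.
We also construct graphs on which every such rule has Lipschitz constant $\Omega(k^2)$.
Hence, in the worst case over graphs with a given finite $\kappa$, the optimal ratio requires and admits Lipschitz constant $\Theta(\kappa^2)$.
\keywords{Edge cover game \and approximate core \and Lipschitz continuity \and integrality gap.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Cooperative game theory asks how a group of players should divide the cost of a joint project.
The core~\cite{Gil59} consists of the divisions under which no coalition would be better off on its own.
Since it is often empty, Faigle and Kern~\cite{FK93} introduced the approximate core.
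In the form used here, it protects every coalition but recovers only a fraction of the total cost.
The first question about a class of games is how large this fraction can be.
For matching games, the corresponding ratio is $\frac23$~\cite{FK93,Vaz22}.

A second question arises when costs are only estimated, because a small error in one cost should not cause a large redistribution among the players.
Kumabe and Yoshida~\cite{KY24} measured this effect by the $\ell_1$-Lipschitz constant of the allocation rule.
They observed that selecting from the core of assignment games with $n$ players requires a constant of $\Omega(n)$.
For matching games they obtained the constant $O(1/\eps)$ by lowering the ratio to $\frac12-\eps$.

In an edge cover game, the players are the vertices of a graph $G$ with non-negative edge weights, and a coalition pays for a cheapest set of edges covering it.
Deng et al.~\cite{DIN99} studied the core of these games, and Liu and Fang~\cite{LF07} studied a variant.
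The closest work to ours is by Lu, Xiao and Fang~\cite{LXF23}.
Their main theorem places every optimal dual solution of the fractional edge cover problem in the $\frac{\ell(G)}{\ell(G)+1}$-core, where $\ell(G)$ is the length of a shortest odd cycle.
It also asserts that this ratio is the largest possible.
That assertion holds for the worst graph with a given $\ell(G)$, but, as we shall see, not for every graph.
The theorem gives no control on how the allocation depends on the weights.

In this work, we strengthen that theorem in both respects.
Let $\kappa=\kappa(G)$ be the length of a shortest odd cycle whose deletion leaves no isolated vertex.
We first show that the best ratio valid for all weights on $G$ is exactly $\frac{\kappa}{\kappa+1}$ (Theorem~\ref{thm:gap}).
Our main result is that, for every integer $k$ with $3\le k\le\kappa$, the ratio $\frac{k}{k+1}$ is attained with no loss by an efficient rule with Lipschitz constant $O(k^2)$ (Theorem~\ref{thm:main}).
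On every graph and for every $k\ge3$, the same rule recovers a $\frac{k}{k+1}$ fraction of the largest amount that can be charged without overcharging a coalition.
Finally, we prove that the quadratic dependence on $k$ is necessary in the worst case, even for rules with unlimited running time (Theorem~\ref{thm:lower}).

Three ingredients come from earlier work.
These are the edge doubling of Nemhauser and Trotter~\cite{NT75}, also used in~\cite{LXF23}, the lattice comparison argument of Topkis~\cite{Top78}, and the idea of averaging over random geometric roundings of the weights~\cite{KY24}.

Section~\ref{sec:pre} fixes notation and lists the known results that we use.
Section~\ref{sec:main} proves the three theorems.
Section~\ref{sec:conclusion} closes with some open questions.

\section{Preliminaries}\label{sec:pre}

Throughout, $G=(V,E)$ is a simple graph without isolated vertices, and $w\in\mathbb{R}_+^E$.
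For $U\subseteq V$, let $E[U]$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$, and put $I(U)=E[U]\cup\delta(U)$.
For a vector $x$ and an index set $S$, we write $x(S)=\sum_{i\in S}x_i$.

The \emph{edge cover game} $\Gamma_G(V,c)$ has player set $V$, and $c(S)$ is the minimum weight of a subset of $E$ that covers every vertex of $S$.
A vector $a\in\mathbb{R}_+^V$ has the \emph{core property} if $a(S)\le c(S)$ for all $S\subseteq V$.
It lies in the \emph{$\alpha$-core} if, in addition, $a(V)\ge\alpha c(V)$.
As noted in~\cite{LXF23}, the core property is equivalent to
\begin{equation}\label{eq:dual}
a_u+a_v\le w_{uv}\quad\text{for all } uv\in E.
\end{equation}
Indeed, necessity follows from $S=\{u,v\}$, and sufficiency by summing over a cheapest cover of $S$.

A vector $x\in\mathbb{R}_+^E$ is a \emph{fractional edge cover} if $x(\delta(v))\ge1$ for all $v$, and a \emph{fractional matching} if $x(\delta(v))\le1$ for all $v$.
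Let $\gamma^*(G,w)$ be the minimum weight of a fractional edge cover.
By~\eqref{eq:dual} and duality, it equals the maximum of $a(V)$ over all vectors with the core property.

A \emph{rule} on $G$ is a map $w\mapsto a^w$ from $\mathbb{R}_+^E$ to $\mathbb{R}_+^V$.
Following~\cite{KY24}, we call it \emph{$L$-Lipschitz} if $\|a^w-a^{w'}\|_1\le L\|w-w'\|_1$ for all $w,w'$.

By a \emph{factor} of a graph we mean a spanning subgraph whose components are single edges and odd cycles.
We use three classical results, all of which can be found in~\cite{Sch03}.

\begin{lemma}[Edmonds and Johnson~\cite{EJ70}]\label{lem:EJ}
If $x\in\mathbb{R}_+^E$ satisfies
\begin{equation}\label{eq:odd}
x(I(U))\ge\tfrac12(|U|+1)
\end{equation}
for every $U\subseteq V$ of odd size, then $w\cdot x\ge c(V)$ for every $w\in\mathbb{R}_+^E$.
\end{lemma}

\begin{lemma}[Tutte~\cite{Tut53}]\label{lem:Tutte}
A graph with no factor, possibly with isolated vertices, has an independent set $S$ with fewer than $|S|$ neighbors.
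\end{lemma}

\begin{lemma}[Balinski~\cite{Bal65}]\label{lem:Bal}
Each extreme point of the polytope of fractional matchings is supported on vertex-disjoint single edges and odd cycles, with value $1$ on the single edges and $\frac12$ on the cycles.
\end{lemma}

\section{Lipschitz allocations in the approximate core of edge cover games}\label{sec:main}

This section has four parts.
Subsection~\ref{sec:gap} finds the integrality gap on a fixed graph and describes the odd sets that nearly attain it.
Subsection~\ref{sec:stable} computes a dual solution that is stable under a large change of one weight.
Subsection~\ref{sec:rule} turns this solution into a Lipschitz rule without losing anything in the ratio.
Subsection~\ref{sec:lower} proves the matching lower bound.

\subsection{Integrality gap on a fixed graph}\label{sec:gap}

An odd cycle $C$ is \emph{removable} if $G-V(C)$ has no isolated vertex.
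Thus $\kappa=\kappa(G)$ is the length of a shortest removable odd cycle.
If there is none, we set $\kappa=\infty$ and read $\frac{\kappa}{\kappa+1}$ as $1$.

A set $U$ of odd size is \emph{essential} if $G-U$ has no isolated vertex and $G[U]$ has a factor.
Every factor of $G[U]$ then contains a cycle, and each of its cycles is removable.
In particular, $|U|\ge\kappa$.

\begin{lemma}\label{lem:essential}
If a fractional edge cover $x$ satisfies~\eqref{eq:odd} for all essential sets, then $w\cdot x\ge c(V)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:EJ}, it is enough to check~\eqref{eq:odd} for an odd set $U$ that is not essential.
Summing degree constraints gives $x(I(S))\ge|S|/2$ for every $S\subseteq V$.
If $v$ is isolated in $G-U$, then $I(U)=I(U\cup\{v\})$, and~\eqref{eq:odd} follows.

Otherwise, by Lemma~\ref{lem:Tutte}, $G[U]$ has an independent set $S$ whose neighborhood $T$ in $G[U]$ satisfies $|T|<|S|$.
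Add the degree constraints with multiplier $1$ on $S$ and $\frac12$ on $U\setminus(S\cup T)$.
Only edges of $I(U)$ appear, each with coefficient at most $1$.
Hence $x(I(U))\ge\frac12(|U|+|S|-|T|)\ge\frac12(|U|+1)$.
\qed
\end{proof}

\begin{theorem}\label{thm:gap}
For every graph $G$, the largest $\alpha$ such that the $\alpha$-core of $\Gamma_G(V,c)$ is non-empty for all $w\in\mathbb{R}_+^E$ is $\frac{\kappa}{\kappa+1}$.
\end{theorem}

\begin{proof}
Let $x$ be a minimum fractional edge cover.
For essential $U$ we have $(1+\frac1\kappa)x(I(U))\ge(1+\frac1{|U|})\frac{|U|}2=\frac{|U|+1}{2}$.
Lemma~\ref{lem:essential} gives $c(V)\le(1+\frac1\kappa)\gamma^*(G,w)$, so the $\frac{\kappa}{\kappa+1}$-core is non-empty.

No ratio above $1$ is possible, so let $\kappa$ be finite and let $C$ be a removable odd cycle of length $\kappa$.
Give weight $1$ to the edges of $I(V(C))$ and weight $0$ to the others.
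Then $c(V)\ge\frac{\kappa+1}2$.
The vector that is $\frac12$ on $C$, $1$ on the edges of $G-V(C)$ and $0$ elsewhere is a fractional edge cover.
Thus $\gamma^*(G,w)\le\frac\kappa2$.
\qed
\end{proof}

\begin{remark}
A triangle with one pendant vertex has $\ell=3$ and $\kappa=\infty$, so its core is always non-empty.
Joining a corner of the triangle by one edge to a new cycle of odd length $k$ gives a connected graph with $\ell=3$ and $\kappa=k$.
The optimality argument in~\cite{LXF23} fails on such graphs.
It puts weight only on a shortest odd cycle, whose vertices may then be covered by edges of weight zero.
\end{remark}

The next lemma says that, on an essential set of nearly minimum size, most edges of a factor are common to all factors.
Rounding errors on these edges will later cancel in expectation.

\begin{lemma}\label{lem:rigid}
Let $m\le\kappa$ be an integer, and let $U$ be essential with $|U|=m+j$ and $j<m$.
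There is a set $Q\subseteq E[U]$ with $|U|-13j\le|Q|\le|U|$ such that every fractional matching $x$ of $G$ satisfies
\[
x_e\ge\tfrac12-\tfrac12\bigl(|U|-2x(E[U])\bigr)\quad\text{for all } e\in Q.
\]
\end{lemma}

\begin{proof}
We work in $G[U]$.
Since $|U|<2m$, each factor has exactly one cycle, and its length is at least $m$.
Choose a factor whose cycle $C$ is shortest.
Its single edges form a perfect matching $M$ of $R=U\setminus V(C)$, and $|R|\le j<m$.

A \emph{link} of size $r\ge0$ is a walk $a\,u_1v_1\cdots u_rv_r\,b$ with $a,b\in V(C)$ and $u_tv_t\in M$ for all $t$.
It is \emph{simple} if $u_1,\dots,u_r$ are distinct.
Let $A(a,b)$ be the arc of $C$ of odd length between $a$ and $b$, where $A(a,a)=C$.

We first show that a simple link uses $r$ distinct edges of $M$.
If not, take the least $t$ such that $u_t=v_s$ for some $s<t$.
Then $v_su_{s+1}v_{s+1}\cdots v_{t-1}v_s$ is an odd cycle in $R$.
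Add to it the edges $au_1,v_1u_2,\dots,v_{s-1}u_s$, a perfect matching of $C-a$, and the edges of $M$ other than $u_1v_1,\dots,u_{t-1}v_{t-1}$.
The result is a factor with a cycle shorter than $m$, a contradiction.

Next, every link of size $r$ from $a$ to $b$ satisfies
\begin{equation}\label{eq:arc}
|A(a,b)|\le2r+1,
\end{equation}
where the length of an arc is its number of edges.
By shortcutting, we may assume that the link is simple.
Replace $A(a,b)$ in $C$ by the link, match the inner vertices of $A(a,b)$ along this arc, and keep the unused edges of $M$.
This gives a factor whose cycle has length $|C|-|A(a,b)|+2r+1$, and~\eqref{eq:arc} follows from the choice of $C$.

We now select links greedily, as in Vitali's covering lemma.
Scan the simple links of positive size in order of non-increasing size, and keep a link if it shares no edge of $M$ with a link kept earlier.
The kept sizes sum to at most $|R|/2$.
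For each kept link, of size $r_0$ say, and for each of its two ends, mark the first $6r_0$ edges of $C$ in both directions from that end.
At most $12|R|$ edges are marked.
Let $Q$ be the set of unmarked edges of $C$.
Then $|Q|\ge|U|-13|R|\ge|U|-13j$.

Consider a simple link of size $r\ge1$ from $a$ to $b$.
It shares an edge of $M$ with a kept link of size $r_0\ge r$.
Follow the first link from $a$ through this edge, and continue along the kept link to one of its ends $a_0$.
This is a link of size at most $2r_0-1$.
By~\eqref{eq:arc}, $|A(a,a_0)|\le4r_0-1$ and $|A(a,b)|\le2r_0+1$.
Hence all edges of $A(a,b)$ are marked.

We claim that each $e\in Q$ belongs to every factor $F$.
Let $\pi$ be the permutation of $U$ that rotates the cycle of $F$ by one step and swaps the ends of its single edges.
Let $\iota$ fix $V(C)$ pointwise and swap the ends of each edge of $M$.
For $a\in V(C)$, let $\pi^*(a)$ be the first point at which the orbit of $a$ under $\pi\circ\iota$ returns to $V(C)$.
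Then $\pi^*$ is a permutation of $V(C)$.
The intermediate points $u_1,\dots,u_r$ of the orbit, with $v_t=\iota(u_t)$, define a simple link from $a$ to $\pi^*(a)$.

The two color classes of the path $C-e$ have different sizes, so some $a$ has the same color as $b=\pi^*(a)$.
Then $e\in A(a,b)$.
As $e$ is unmarked, the link from $a$ to $b$ has size $0$.
Thus $b=\pi(a)$, and~\eqref{eq:arc} gives $e=ab\in F$, as claimed.

Finally, write the restriction of $x$ to $E[U]$ as a convex combination of the extreme points in Lemma~\ref{lem:Bal}.
Those whose support is not a factor miss a vertex, so their total coefficient is at most $|U|-2x(E[U])$.
All the others are at least $\frac12$ on $Q$.
\qed
\end{proof}

\subsection{Computing a stable dual solution}\label{sec:stable}

Fix $0<\eps\le\frac14$ such that $1/\eps$ is an integer.
Let $\tilde G$ be the bipartite graph on two copies $W=V'\cup V''$ of $V$, with edges $u'v''$ and $u''v'$ of weight $w_{uv}$ for each $uv\in E$.
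Put $\sigma_i=1$ on $V'$ and $\sigma_i=-1$ on $V''$.
In both $G$ and $\tilde G$, let $\mu_i$ be the least weight of an edge at $i$.
For $\lambda\in[-\eps,\eps]$, consider the program
\begin{equation}\label{eq:tilt}
\begin{aligned}
\text{maximize}\quad&\sum_{i\in W}\varphi_i(y_i),\quad\text{where }\varphi_i(y_i)=(1+\lambda\sigma_i)y_i-\eps\bigl|y_i-\tfrac12\mu_i\bigr|,\\
\text{subject to}\quad&y_i+y_j\le w_{ij}\quad(ij\in E(\tilde G)),\qquad y_i\le\mu_i\quad(i\in W).
\end{aligned}
\end{equation}
It can be written as a linear program, and it is feasible and bounded.
An edge is \emph{tight}, and a vertex is \emph{capped}, if its constraint holds with equality.
Each $\varphi_i$ is strictly increasing.
So at an optimum, either $y_i=\mu_i$ or $y_i=w_{ij}-y_j\ge w_{ij}-\mu_j$ for some $j$.
Hence optimal solutions are non-negative.

By the optimality conditions, an optimal $y$ has multipliers $z\ge0$, supported on tight edges, and $h\ge0$, supported on capped vertices, such that $p_i=z(\delta(i))+h_i$ is a supergradient of $\varphi_i$ at $y_i$.
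In particular,
\begin{equation}\label{eq:kkt}
|p_i-1-\lambda\sigma_i|\le\eps,\qquad
y_i<\tfrac12\mu_i\Rightarrow p_i\ge1,\qquad
y_i>\tfrac12\mu_i\Rightarrow p_i\le1.
\end{equation}

\begin{lemma}\label{lem:unique}
Cut $[-\eps,\eps]$ at the $O(|V|^2)$ points $\lambda$ for which $\lambda/\eps$ is a fraction with denominator at most $2|V|$.
On each resulting open interval, the optimal solution $y^w(\lambda)$ of~\eqref{eq:tilt} is unique and constant.
\end{lemma}

\begin{proof}
Suppose that $y\ne\tilde y$ are both optimal for $\lambda$.
Fix a non-zero value taken by $\sigma_i(\tilde y_i-y_i)$, and let $S$ be the set of vertices where it is taken.
Choose $y^\circ$ in the open segment between $y$ and $\tilde y$ with $y_i^\circ\ne\mu_i/2$ for all $i\in S$.
No vertex of $S$ is capped at $y^\circ$.
An edge tight at $y^\circ$ is tight at both $y$ and $\tilde y$, so it has both ends or no end in $S$.

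We can therefore add $t\sigma_i$ to $y_i^\circ$ for all $i\in S$, for small $t$ of either sign.
The objective is linear in $t$, with slope $\sum_{i\in S}(\sigma_i+\lambda\pm\eps)$.
This slope must vanish, so $\lambda|S|/\eps$ is an integer.
This proves uniqueness.

Only the objective of the linear program depends on $\lambda$, and each of its finitely many extreme points is optimal on a closed set of values of $\lambda$.
So the unique optimum is constant on each open interval.
\qed
\end{proof}

We define
\[
b_v^w=\frac1{4\eps}\int_{-\eps}^{\eps}\bigl(y^w_{v'}(\lambda)+y^w_{v''}(\lambda)\bigr)\,d\lambda\quad\text{for all } v\in V.
\]
This vector is non-negative and satisfies~\eqref{eq:dual}.
By Lemma~\ref{lem:unique}, it can be computed exactly from $O(|V|^2)$ linear programs.
A single solution $y^w(\lambda)$ can be very sensitive to $w$, but the average is not.

\begin{lemma}\label{lem:stable}
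If $w$ and $w'$ differ only on the edge $e$, then
\[
\|b^w-b^{w'}\|_1\le\frac{1+2\eps}{\eps}\max\{w_e,w'_e\}.
\]
\end{lemma}

\begin{proof}
Let $e=uv$, $K=\{u',u'',v',v''\}$ and $\bar w=\max\{w_e,w_e'\}$.
Let $P$ be the polytope given by the edge constraints of~\eqref{eq:tilt} except those of the two copies of $e$, by $0\le y_i\le\mu_i$ for $i\notin K$, and by $0\le y_i\le\bar w$ for $i\in K$.
For $g\in[-\eps,1+\eps]^K$, put
\[
\Phi_g(y)=\lambda\,\sigma\cdot y+\sum_{i\notin K}\bigl(y_i-\eps|y_i-\tfrac12\mu_i|\bigr)+\sum_{i\in K}g_iy_i.
\]
Both $P$ and $\Phi_g$ are the same for $w$ and $w'$.

Let $y$ be optimal in~\eqref{eq:tilt} for $w$ or for $w'$, with multipliers $z$ and $h$.
Then $y\in P$.
Obtain $z^0$ from $z$ by dropping the two copies of $e$, and set $g_i=z^0(\delta(i))-\lambda\sigma_i$ for $i\in K$.
By~\eqref{eq:kkt}, $g\in[-\eps,1+\eps]^K$.
The multipliers $z^0$ and $(h_i)_{i\notin K}$ certify that $y$ maximizes $\Phi_g$ over $P$.

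Write $y\preceq\tilde y$ if $\sigma_iy_i\le\sigma_i\tilde y_i$ for all $i$.
In the coordinates $\sigma_iy_i$, the polytope $P$ is defined by bounds and difference constraints.
So it is closed under the join $\vee$ and the meet $\wedge$ of this order.
Let $g^+$ equal $1+\eps$ on $K\cap V'$ and $-\eps$ on $K\cap V''$, and let $g^-$ have these two values exchanged.
The functions $F^\pm(\lambda)=\max_P\Phi_{g^\pm}$ are convex and piecewise linear.
Take $\lambda$ at which both are differentiable.
Then every maximizer $y^\pm$ of $\Phi_{g^\pm}$ satisfies $\sigma\cdot y^\pm=(F^\pm)'(\lambda)$.

Since $\Phi_{g^+}$ is separable and $\sigma_i(g_i^+-g_i)\ge0$ for $i\in K$, we have
\[
\Phi_{g^+}(y\vee y^+)-\Phi_{g^+}(y^+)=\Phi_{g^+}(y)-\Phi_{g^+}(y\wedge y^+)\ge\Phi_g(y)-\Phi_g(y\wedge y^+)\ge0.
\]
So $y\vee y^+$ also maximizes $\Phi_{g^+}$.
Hence $\sigma\cdot(y\vee y^+)=\sigma\cdot y^+$, which forces $y\preceq y^+$.
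Symmetrically, $y^-\preceq y$.
This applies to both weight vectors, so for all but finitely many $\lambda$,
\[
\|y^w(\lambda)-y^{w'}(\lambda)\|_1\le\sigma\cdot(y^+-y^-)=(F^+-F^-)'(\lambda).
\]
On $P$ we have $|\Phi_{g^+}-\Phi_{g^-}|=(1+2\eps)|y_{u'}+y_{v'}-y_{u''}-y_{v''}|\le2(1+2\eps)\bar w$.
The same bound follows for $|F^+-F^-|$.
Thus the integral of $(F^+-F^-)'$ over $[-\eps,\eps]$ is at most $4(1+2\eps)\bar w$.
Dividing by $4\eps$ completes the proof.
\qed
\end{proof}

We also need a certificate for the amount that $b^w$ recovers.

\begin{lemma}\label{lem:cert}
For every $w$ there are a fractional matching $x$ of $G$ and a vector $t\in\mathbb{R}_+^V$ with the following properties, where $s(U)=x(I(U))+t(U)-|U|/2$.
\begin{enumerate}[(a)]
\item $b^w(V)\ge w\cdot x+\mu\cdot t$.
\item $x(\delta(v))+t_v\ge1-2\eps$ for all $v\in V$.
\item $s(U)\ge0$ for all $U\subseteq V$.
\item $|U|-2x(E[U])\le4s(U)$ whenever $8\eps|U|\le1$.
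\end{enumerate}
\end{lemma}

\begin{proof}
All the conditions are linear, and $b^w(V)$ is a convex combination of finitely many values $y^w(\lambda)(W)/2$.
It is therefore enough to treat one optimal solution $y$ of~\eqref{eq:tilt}, with $y(W)/2$ in place of $b^w(V)$.

Let $z,h,p$ be as in~\eqref{eq:kkt}, so that $1-2\eps\le p_i\le1+2\eps$.
The values $z_{ij}/\max\{1,p_i,p_j\}$ form a fractional matching of $\tilde G$ on tight edges.
For a fractional matching, let $d_i$ be $1$ minus its degree at $i$.
This one satisfies
\begin{equation}\label{eq:deficit}
d_i\le4\eps\ \text{ if $i$ is not capped},\qquad d_i=0\ \text{ if } y_i<\tfrac12\mu_i.
\end{equation}
For the first statement, $h_i=0$, so the degree is at least $\frac{1-2\eps}{1+2\eps}\ge1-4\eps$.
For the second, $h_i=0$ and $p_i\ge1$, while every tight edge $ij$ has $y_j>w_{ij}-\mu_i/2\ge\mu_j/2$ and hence $p_j\le1$.

Among the fractional matchings on tight edges that satisfy~\eqref{eq:deficit}, take $z^*$ of maximum total size, and let $d$ now refer to $z^*$.
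No path in the support of $z^*$ joins vertices $i\in V'$ and $j\in V''$ with $d_i,d_j>0$.
Otherwise, alternately raising and lowering $z^*$ along the path would increase its size.
Choosing $\sigma$ or $-\sigma$ on each component of the support, including single vertices, we get $\chi\in\{\pm1\}^W$ such that $\chi_i=-\chi_j$ whenever $z^*_{ij}>0$, and $\chi_i=1$ whenever $d_i>0$.

Let $\theta_i=1$ if $i$ is capped and $\theta_i=\frac12$ otherwise.
Define
\[
x_{uv}=\tfrac12(z^*_{u'v''}+z^*_{u''v'}),\qquad t_v=\tfrac12(\theta_{v'}d_{v'}+\theta_{v''}d_{v''}).
\]
Then $x$ is a fractional matching.
As $z^*$ uses only tight edges, $y(W)=2w\cdot x+\sum_id_iy_i$.
By~\eqref{eq:deficit}, $d_iy_i\ge\theta_id_i\mu_i$ and $1-d_i+\theta_id_i\ge1-2\eps$.
These give (a) and (b).

Let $\tilde U$ consist of both copies of $U$, and put $B=z^*(\delta(\tilde U))=2x(\delta(U))$.
Let $D_1$ and $D_0$ be the sums of $d_i$ over the capped and the uncapped vertices of $\tilde U$.
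Then $t(U)=D_0/4+D_1/2$, and summing degrees over $\tilde U$ yields
\[
|U|-2x(E[U])=\tfrac12(B+D_0+D_1),\qquad s(U)=\tfrac14(B+D_1).
\]
This proves (c).

In the sum $\sum_{i\in\tilde U}\chi_iz^*(\delta(i))=\chi(\tilde U)-D_0-D_1$, the edges inside $\tilde U$ cancel.
So its absolute value is at most $B$, and $D_0$ is within $B+D_1$ of the even integer $\chi(\tilde U)$.
If $8\eps|U|\le1$, then $0\le D_0\le1$ by~\eqref{eq:deficit}, so no even integer is closer to $D_0$ than $0$ is.
Hence $D_0\le B+D_1$, which proves (d).
\qed
\end{proof}

\subsection{Attaining the optimal ratio with a Lipschitz rule}\label{sec:rule}

The bound of Lemma~\ref{lem:stable} does not tend to zero as $w'$ tends to $w$.
We remedy this by rounding the weights at random without bias.
Lemmas~\ref{lem:rigid} and~\ref{lem:cert} will show that the rounding costs nothing in the ratio.

\begin{theorem}\label{thm:main}
Let $G$ be a graph, let $k\ge3$ be an integer, and put $m=\min\{k,\kappa(G)\}$.
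There is a $196(k+1)^2$-Lipschitz rule on $G$ such that, for every $w\in\mathbb{R}_+^E$,
\begin{enumerate}[(i)]
\item $a^w$ lies in the $\frac{m}{m+1}$-core of $\Gamma_G(V,c)$, and
\item $a^w(V)\ge\frac{k}{k+1}\gamma^*(G,w)$.
\end{enumerate}
Given $G$, $k$ and a rational $w$, the vector $a^w$ can be computed deterministically in time polynomial in $k$ and the input size.
\end{theorem}

\begin{proof}
Set $\eps=\frac1{13(k+1)}$, and let $\omega$ be uniform in $[0,1)$.
If $w_e=0$, put $\hat w_e=0$.
Otherwise, let $g$ be the integer power of $1+\eps$ with $g\le w_e<(1+\eps)g$, and put
\[
\hat w_e=\begin{cases}(1+\eps)g,&\text{if }\omega<(w_e-g)/(\eps g),\\ g,&\text{otherwise.}\end{cases}
\]
The same $\omega$ is used for all edges.
Then $\hat w_e=(1+\xi_e)w_e$ with $|\xi_e|\le\eps$ and $\Ex\xi_e=0$, where $\xi_e=0$ if $w_e=0$.
The rule is
\[
a^w=\Ex\,b^{\hat w}.
\]
It satisfies~\eqref{eq:dual} because $\Ex\hat w=w$.
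The vector $\hat w$ takes at most $|E|+1$ values.
These values and their probabilities have encoding length polynomial in $k$ and the input size.
With Lemma~\ref{lem:unique}, this gives the running time.

We first bound the Lipschitz constant.
By the triangle inequality, we may assume that $w$ and $w'$ differ on one edge $e$, with $w_e<w_e'$.
If $w_e=0$, Lemma~\ref{lem:stable} gives $\|a^w-a^{w'}\|_1\le(1+2\eps)(1+\eps)w_e'/\eps$.
If $w_e>0$, we may subdivide the change and assume that $w_e,w_e'\in[g,(1+\eps)g]$ for one power $g$ of $1+\eps$.
The two rounded vectors then differ only on $e$, and they do so with probability $(w_e'-w_e)/(\eps g)$.
Lemma~\ref{lem:stable} applies with maximum weight $(1+\eps)g$.
In both cases,
\[
\frac{\|a^w-a^{w'}\|_1}{w_e'-w_e}\le\frac{(1+2\eps)(1+\eps)}{\eps^2}=(13k+15)(13k+14)\le196(k+1)^2.
\]

Then we prove (ii).
For each value of $\hat w$, take $x$, $t$ and $s$ from Lemma~\ref{lem:cert}, and let $f(v)$ be an edge at $v$ of least weight under $\hat w$.
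Define
\[
X_e=(1+\xi_e)\Bigl(x_e+\sum_{v:f(v)=e}t_v\Bigr),\qquad\bar X=\Ex X.
\]
By Lemma~\ref{lem:cert}(a), $w\cdot X\le b^{\hat w}(V)$, so $w\cdot\bar X\le a^w(V)$.
By Lemma~\ref{lem:cert}(b), $X(\delta(v))\ge(1-\eps)(1-2\eps)\ge\frac k{k+1}$.
Hence $\frac{k+1}k\bar X$ is a fractional edge cover, and (ii) follows.

It remains to prove (i).
As $m\le k$, the vector $\frac{m+1}m\bar X$ is also a fractional edge cover.
By Lemma~\ref{lem:essential}, we only have to check~\eqref{eq:odd} for this vector and an essential set $U$.
Write $|U|=m+j$ with $j\ge0$.
If $12j\ge m$, let $Q=\emptyset$.
If $12j<m$, take $Q$ from Lemma~\ref{lem:rigid}; here $\eps|U|\le\frac1{12}$, so Lemma~\ref{lem:cert}(d) applies.
In both cases $Q$ does not depend on $\omega$, and
\[
|U|-|Q|\le13j,\qquad\eps|Q|\le\tfrac1{12},\qquad x_e\ge\tfrac12-2s(U)\quad\text{for all } e\in Q.
\]
Using $0\le\eps+\xi_e\le2\eps$ and $s(U)\ge0$, we obtain
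\begin{align*}
X(I(U))&\ge(1-\eps)\bigl(x(I(U))+t(U)\bigr)+\sum_{e\in Q}(\eps+\xi_e)x_e\\
&\ge(1-\eps)\Bigl(\frac{|U|}2+s(U)\Bigr)+\frac{\eps|Q|+\xi(Q)}2-4\eps|Q|\,s(U)\\
&\ge\frac{|U|}2-\frac{\eps(|U|-|Q|)}2+\frac{\xi(Q)}2.
\end{align*}
The last step uses $1-\eps-4\eps|Q|\ge0$.
Since $\Ex\xi(Q)=0$ and $13\eps\le\frac1{m+1}$, it follows that
\[
\bar X(I(U))\ge\frac{|U|}2-\frac j{2(m+1)}=\frac m{m+1}\cdot\frac{|U|+1}2.
\]
Therefore $c(V)\le\frac{m+1}m\,w\cdot\bar X\le\frac{m+1}m\,a^w(V)$.
\qed
\end{proof}

\subsection{Bounding the Lipschitz constant from below}\label{sec:lower}

We encode $\Theta(k^2)$ independent signs in the weights of a graph built on a hypercube.
A rule can afford to ignore any one sign, but it must respond to many of them.
The final averaging over sign flips is in the style of Assouad's method in statistics.

\begin{theorem}\label{thm:lower}
For every integer $k\ge3$, there is a bipartite graph on which every $L$-Lipschitz rule with values in the $\frac k{k+1}$-core has $L\ge2^{-17}(k+1)^2$.
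If $k$ is odd, the same holds for some graph with $\ell(G)=\kappa(G)=k$.
\end{theorem}

\begin{proof}
The second statement follows from the first by adding a disjoint cycle of length $k$ and keeping its weights at zero.
If $k+1<256$, a single edge with weights $0$ and $1$ gives $L\ge\frac34$, which suffices.
So let $k+1\ge256$, and put
\[
r=\Bigl\lfloor\frac{k+1}{64}\Bigr\rfloor-1\ge\frac{k+1}{128},\qquad d=r^2,\qquad H=2r+2,\qquad N=d2^d.
\]
Note that $\frac{2H}{k+1}\le\frac1{16}$.

For $x\in\{\pm1\}^d$, let $x^i$ be $x$ with coordinate $i$ negated.
The graph has vertices $u_{x,i}$ and $v_{x,i}$ for $x\in\{\pm1\}^d$ and $1\le i\le d$.
Its edges are $u_{x,i}v_{x,j}$ for all $x,i,j$, and $u_{x,i}v_{x^i,i}$ for all $x,i$.
Each $s\in\{\pm1\}^d$ defines the weights
\[
w^s(u_{x,i}v_{x,j})=2H,\qquad w^s(u_{x,i}v_{x^i,i})=2H+s_ix_i.
\]

Fix $s$. We first bound $c(V)$ from below.
Let $q_x=\frac12s\cdot x$, so that $q_x-q_{x^i}=s_ix_i$.
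Let $\bar q_x$ be the point of $[1-H,H-1]$ nearest to $q_x$.
Let $\eta_x=1$ if $|q_x|>H-2$, and $\eta_x=0$ otherwise.
Charge $H+\bar q_x-\eta_x$ to each $u_{x,i}$, and $H-\bar q_x$ to each $v_{x,i}$.
The difference $\bar q_x-\bar q_{x^i}$ equals $s_ix_i$ if $\eta_x=0$, and it always lies between $0$ and $s_ix_i$.
So these non-negative charges satisfy~\eqref{eq:dual}.
For uniform $x$, the value $q_x$ has mean $0$ and variance $r^2/4$.
By Chebyshev's inequality, $\eta_x=1$ for at most a $\frac1{16}$ fraction of all $x$.
Hence $c(V)\ge2HN-N/16$, and the allocation $a=a^{w^s}$ chosen by the rule satisfies
\[
D:=2HN-a(V)\le\frac N{16}+\frac{2HN}{k+1}\le\frac N8.
\]

Then we show that $a$ is correlated with $s$.
Put $P_x=\max_ia(u_{x,i})$ and
\[
\alpha_{x,i}=P_x-a(u_{x,i}),\qquad\beta_{x,i}=2H-P_x-a(v_{x,i}).
\]
These numbers are non-negative by the choice of $P_x$ and by~\eqref{eq:dual}, and their total is $D$.
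If $s_ix_i=-1$, inequality~\eqref{eq:dual} for the edge $u_{x,i}v_{x^i,i}$ reads
\[
P_{x^i}-P_x\ge1-\alpha_{x,i}-\beta_{x^i,i}.
\]
Summing over these $N/2$ pairs $(x,i)$ gives $\sum_x(s\cdot x)P_x\ge N/2-D$.
Let $T_x(s)=\sum_ia(u_{x,i})=dP_x-\sum_i\alpha_{x,i}$.
Since $|s\cdot x|\le d$, we get
\begin{equation}\label{eq:corr}
\sum_x(s\cdot x)T_x(s)\ge d\Bigl(\frac N2-2D\Bigr)\ge\frac{dN}4.
\end{equation}

The left side of~\eqref{eq:corr} equals $\sum_is_if_i(s)$, where $f_i(s)=\sum_xx_iT_x(s)$.
Negating $s_i$ changes $2^d$ weights by $2$ each, so $|f_i(s)-f_i(s^i)|\le2^{d+1}L$.
For uniform $s$, this gives
\[
\Ex[s_if_i(s)]=\tfrac12\,\Ex\bigl[s_i(f_i(s)-f_i(s^i))\bigr]\le2^dL.
\]
Averaging~\eqref{eq:corr} over $s$ now yields $NL\ge dN/4$.
Thus $L\ge r^2/4\ge2^{-16}(k+1)^2$.
\qed
\end{proof}

On bipartite graphs $c(V)=\gamma^*(G,w)$, so the order $k^2$ is also necessary for guarantee~(ii) of Theorem~\ref{thm:main}.
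The three theorems combine as follows.

\begin{corollary}
Let $k\ge3$ be odd.
On every graph with $\kappa(G)=k$, the best ratio valid for all weights is $\frac k{k+1}$.
The least $L$ such that every such graph admits an $L$-Lipschitz rule with this ratio satisfies
\[
2^{-17}(k+1)^2\le L\le196(k+1)^2.
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We showed that the approximate core ratio guaranteed for edge cover games on a graph is governed by its shortest removable odd cycle.
When such a cycle exists, the optimal ratio is attained by a rule with Lipschitz constant $O(\kappa^2)$, and this order cannot be improved in the worst case.
Taking $k=\ell(G)$ in Theorem~\ref{thm:main} gives the guarantee of~\cite{LXF23} with Lipschitz constant $O(\ell(G)^2)$.
Taking $k=3$ gives the $\frac34$-core on every graph with an absolute constant.

Our rule takes $k$ as input and never computes $\kappa(G)$, and we have not determined the complexity of computing this parameter.
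It would also be interesting to find the best Lipschitz constant on an individual graph, and to extend the results to games in which a vertex must be covered several times.

\end{document}
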